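\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A sharp form of Pearson's rule for generalized gamma convolutions, and related inequalities for the mode and median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
Pearson's empirical rule states that $\text{mean}-\text{mode}\approx3(\text{mean}-\text{median})$. We prove that every non-degenerate generalized gamma convolution (GGC) with finite mean satisfies
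\[0\le\text{mean}-\text{median}\le\text{mean}-\text{mode}\le\frac{\text{mean}-\text{median}}{1-\log2}.\]
The constant $1/(1-\log2)=3.2588\ldots$ is attained by the exponential distribution. The result covers all sums of independent gamma, lognormal and generalized inverse Gaussian random variables with finite means. The proof uses a new shape theorem: a GGC density $f$ is log-concave up to a point and log-convex beyond it, and $(\log f)''$ is non-decreasing on the first piece. This also holds for hitting times of one-dimensional diffusions and, to the right of the location parameter, for positively skewed generalized hyperbolic distributions. For independent summands from these classes, we deduce that the median is superadditive and that the density of the sum is non-decreasing up to the sum of the modes.
\end{abstract}

\noindent{\bf Keywords:} Generalized gamma convolution; generalized hyperbolic distribution; McKay Type I distribution; mode; median; Pearson's rule; inequality

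\noindent{\bf AMS 2020 Subject Classification:} Primary 60E15; 60E07; 62E10

\section{Introduction}

Consider a non-negative random variable $X$ with Laplace transform
\begin{equation}\label{ggc}
\E[\e^{-uX}]=\exp\bigg(-au-\int_{(0,\infty)}\log\Big(1+\frac ut\Big)\,U(\mathrm{d}t)\bigg),\quad u\ge0,
\end{equation}
where $a\ge0$ and $U$ is a measure for which the integral is finite. We call $X$ a generalized gamma convolution (GGC), and we always assume that $U\ne0$. The GGCs are the weak limits of sums of independent gamma random variables. They include the lognormal, Pareto, generalized inverse Gaussian (GIG), positive stable and McKay Type I distributions, as well as non-negative quadratic forms in centred Gaussian vectors, and they are closed under independent sums \cite{bondesson}. Every GGC is unimodal \cite{y78}, but typically neither its density, its mode $M$ nor its median $\Med(X)$ is available in closed form. We write $\mu=\E[X]$.

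In 1895, Pearson \cite{pearson} observed for the gamma distribution that
\begin{equation}\label{rule}
\mu-M\approx3\big(\mu-\Med(X)\big).
\end{equation}
This became a standard rule of thumb for skewed distributions. Its general justifications, due to Haldane \cite{haldane} and Hall \cite{hall}, are asymptotic and concern distributions that are close to normal. For the gamma distribution there are exact inequalities, which grew out of the work of Chen and Rubin \cite{cr}. Building on \cite{choi,bp}, Gaunt and Merkle \cite[Theorem 3.1]{gm} showed that, for $X\sim\Gamma(r,1)$,
\begin{equation}\label{gamma}
\Med(X)\le r-1+\log2,\quad r\ge1,
\end{equation}
with equality at $r=1$. In the same paper they bounded the modes of the generalized hyperbolic (GH), variance-gamma (VG) and McKay Type I distributions, and conjectured bounds for their medians. Gaunt and Ouimet \cite{go} recently proved these conjectures and deduced the mode-median-mean inequality for the three families. Their arguments rely on the explicit form of these distributions.

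In this paper, we show that Pearson's rule holds as a sharp inequality throughout the class of GGCs. Our main result (Theorem \ref{main}) is that every GGC with finite mean satisfies
\begin{equation}\label{pearsonineq}
M\le\Med(X)\le M+(\mu-M)\log2.
\end{equation}
Thus (\ref{rule}) becomes a true upper bound for $\mu-M$ once $3$ is replaced by $1/(1-\log2)=3.2588\ldots$, however many summands there are and however far the distribution is from normal. Inequality (\ref{gamma}) is the case of a single gamma summand. Inequality (\ref{pearsonineq}) also converts any bound for the mode into a bound for the median, which is usually the harder quantity to estimate. We illustrate this with the McKay Type I distribution (Corollary \ref{mckay}).

The proof requires information on the shape of a GGC density, which we obtain in Section \ref{sec2}. We show that the positive part of $-(\log f)''$ is non-increasing (Theorem \ref{shape}). This holds for a larger class that contains the hitting times of one-dimensional diffusions, and it implies that the hazard rate is unimodal. It also holds on the positive half-line for normal variance-mean mixtures with mixing distribution in that class (Theorem \ref{nvm}), which complements the results of Yu \cite{yunvm} on unimodality, log-concavity and log-convexity of such mixtures. We deduce inequalities for the mode and median of independent sums (Theorem \ref{sums}), which apply to GGCs and to positively skewed GH and VG distributions.

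In Section \ref{sec3}, we prove (\ref{pearsonineq}) by minimising over the weights of a gamma sum, as Sz\'ekely and Bakirov \cite{sb} did for tail probabilities of quadratic forms; see also \cite{bock,yuucc}. The new difficulty is that the mode depends on the weights, so that the optimality conditions involve the density at two different points. We handle this through a differential equation in the scale parameter, together with an extension to gamma sums of an inequality of Ramanujan (Proposition \ref{raman}). Standard facts about GGCs are collected in Appendix \ref{app}.

\section{The shape of the density and inequalities for sums}\label{sec2}

Throughout, $E_0,E_1,\ldots$ are independent standard exponential random variables. Let $\mathcal C$ be the class of random variables that have a continuous distribution and are equal in law to
\begin{equation}\label{classC}
a+RE_0+\sum_{j\ge1}s_jE_j,
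\end{equation}
where $a\ge0$, the constants $s_j\ge0$ are summable, and the random variable $R\ge0$ is independent of the $E_j$. The class $\mathcal C$ contains every GGC (Appendix \ref{app}). By a theorem of Yamazato \cite{y90}, it also contains the time taken by a one-dimensional diffusion to pass from one point to another, conditioned to be finite. Factorisations of this kind were used by Simon \cite{simon} and Kwa\'snicki \cite{kw} to count the zeros of the derivatives of a density. We use (\ref{classC}) to count its crossings with Gaussian curves.

Let $f=\e^{-V}$ be a positive $C^2$ function on an open interval $I$. We say that $f$ has \emph{property} (P) on $I$ if
\[\max(V'',0)\ \text{ is non-increasing on } I.\]
We say that a function \emph{alternates} if it has the strict signs $+,-,+,-$ at some points $x_1<x_2<x_3<x_4$.

\begin{lemma}\label{cross}
Let $f=\e^{-V}$ be positive and $C^2$ on $I$.

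\noindent(i) Suppose that $f$ has property (P), and let $Q$ be a $C^2$ function on a subinterval of $I$ with $Q''$ positive and non-decreasing. Then $f-\e^{-Q}$ does not alternate on that subinterval.

\noindent(ii) Suppose that $f$ does not have property (P). Then $f-\e^{-q}$ alternates for some quadratic polynomial $q$ with $q''>0$. Moreover, $q$ can be chosen so that $q'(0)>V'(y)-yV''(y)$ for some $y\in I$.

\noindent(iii) If $f_n$ and $f$ are probability densities, $f_n\to f$ weakly, and each $f_n$ has property (P) on $I$, then so does $f$.
\end{lemma}

\begin{proof}
(i) Otherwise $V-Q$ has the signs $-,+,-,+$. Two applications of the mean value theorem give $u<v$ with $V''(u)<Q''(u)$ and $V''(v)>Q''(v)$. Then $V''(v)>Q''(u)>\max(V''(u),0)$, which contradicts (P).

(ii) There are $u<v$ and $c$ with $V''(v)>c>\max(V''(u),0)$. The minimum of $V'(x)-cx$ over $[u,v]$ is attained only in the interior, say at $y$, and $V''(y)=c$. Let
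\[q(x)=V(y)+(V'(y)+\varepsilon)(x-y)+\tfrac12c(x-y)^2.\]
For $\varepsilon=0$, the derivative of $V-q$ is non-negative on $[u,v]$ and positive at both ends. Hence $V-q$ is negative at $u$ and positive at $v$. This persists for small $\varepsilon>0$, and then $V-q$ is also positive just to the left of $y$ and negative just to the right. Finally, $q'(0)=V'(y)-yV''(y)+\varepsilon$.

(iii) If $f-\e^{-q}$ alternates, then its integrals over four small disjoint intervals have the signs $+,-,+,-$. The same is true of $f_n-\e^{-q}$ for large $n$, so this function alternates. Now apply (i) and (ii).
\end{proof}

\subsection{Generalized gamma convolutions and hitting times}

\begin{theorem}\label{shape}
Let $X\in\mathcal C$; in particular, $X$ may be any GGC. Then $X$ has a density that is positive and smooth on $(a,\infty)$ and has property (P) there.
\end{theorem}

\begin{proof}
If $R>0$, then $RE_0$ has the density $\E[R^{-1}\e^{-x/R}]$. It is smooth and log-convex on $(0,\infty)$, so it has property (P).

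Next, let $f$ be a density on $(0,\infty)$ with property (P), and let $h$ be its convolution with the density of $sE_1$, where $s>0$. Then $h(0)=0$ and $h+sh'=f$. Suppose that $h$ does not have property (P), and take $q$ from Lemma \ref{cross}(ii), with $q''=c>0$. The function $D(x)=\e^{x/s}(h(x)-\e^{-q(x)})$ is negative at $0$ and alternates on $(0,\infty)$. By the mean value theorem,
\[s\e^{-x/s}D'(x)=f(x)-(1-sq'(x))\e^{-q(x)}\]
alternates at some points $0<y_1<\cdots<y_4$. The sign at $y_4$ forces $1-sq'(y_4)>0$, so $1-sq'>0$ on $(0,y_4]$. On this interval $(1-sq')\e^{-q}=\e^{-Q}$, where
\[Q''=c+\frac{s^2c^2}{(1-sq')^2}\]
is positive and increasing. This contradicts Lemma \ref{cross}(i). Thus adding an independent exponential variable preserves (P).

It follows that the density of
\begin{equation}\label{approx}
\Big(R+\frac1n\Big)E_0+\sum_{j=1}^ns_jE_j+\frac an\sum_{j=n+1}^{2n}E_j
\end{equation}
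has property (P) on $(0,\infty)$. These variables converge in distribution to $X$. By Lemma \ref{cross}(iii), it remains to check that the density of $X$ is positive and smooth on $(a,\infty)$. If all $s_j$ vanish, then $R>0$ almost surely and this is clear. Otherwise positivity follows from the presence of an exponential summand, as $a$ is the left end of the support. Smoothness follows from the equation $h+sh'=f$ when finitely many $s_j$ are positive, and from the superpolynomial decay of the characteristic function when infinitely many are.
\end{proof}

\begin{corollary}\label{cor}
Let $f=\e^{-V}$ be integrable with property (P) on $(a,\infty)$; for example, let $f$ be the density of $X\in\mathcal C$.

\noindent(i) There is $x_0\in[a,\infty]$ such that $V''$ is positive and non-increasing on $(a,x_0)$, and $V''\le0$ on $(x_0,\infty)$.

\noindent(ii) There is $M\in[a,\infty)$ such that $V'<0$ on $(a,M)$ and $V'>0$ on $(M,\infty)$. If $M>a$, then $V''(M)>0$.

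\noindent(iii) The function $V'(x)/(x-M)$ is non-increasing on $(M,\infty)$.

\noindent(iv) The hazard rate $f(x)/\int_x^\infty f$ is first non-decreasing and then non-increasing on $(a,\infty)$, where either piece may be empty.
\end{corollary}

\begin{proof}
Part (i) restates (P). If $V'(x)\le0$ at some $x\ge x_0$, then $f$ is non-decreasing on $[x,\infty)$, which is impossible. Similarly, if $x_0=\infty$, then $V'$ is eventually positive. As $V'$ is strictly increasing on $(a,x_0)$, this gives (ii). For (iii) we need $(x-M)V''(x)\le V'(x)$. This is trivial if $V''(x)\le0$, and otherwise follows from $V''\ge V''(x)$ on $(M,x)$.

Part (iv) is an instance of Glaser's criterion \cite{glaser}. For $\theta>0$, the set $\{V'>\theta\}$ is an interval. Hence so is the set on which $f(x)-\theta\int_x^\infty f=\int_x^\infty(V'-\theta)f$ is positive.
\end{proof}

\subsection{Generalized hyperbolic and related distributions}

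Let $N\sim N(0,1)$ be independent of $W>0$, and consider the normal variance-mean mixture
\begin{equation}\label{mix}
X=\beta W+\sqrt W N,\quad\beta>0.
\end{equation}
When $W$ has a GIG distribution, including the gamma and inverse gamma limits, we obtain the positively skewed GH and VG distributions with location parameter $0$. These mixing distributions are GGCs \cite{halgreen,bondesson}.

\begin{theorem}\label{nvm}
If $W\in\mathcal C$, then the density of (\ref{mix}) has property (P) on $(0,\infty)$.
\end{theorem}

\begin{proof}
The density is proportional to $\e^{\beta x}k(x)$, where $k$ is the density of $\widetilde W^{1/2}N$ and the law of $\widetilde W$ is that of $W$ tilted by $\e^{-\beta^2w/2}$. Tilting acts on each summand of (\ref{classC}) separately and preserves its form, so $\widetilde W\in\mathcal C$. It suffices to prove (P) for $k$. Every normal scale mixture $k=\e^{-K}$ is smooth on $(0,\infty)$, and is a decreasing log-convex function of $x^2$. Hence
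\begin{equation}\label{scale}
K'(x)/x\ \text{ is positive and non-increasing on }(0,\infty).
\end{equation}

By Lemma \ref{cross}(iii), we may assume that $\widetilde W$ has the form (\ref{approx}). Then $k$ is a mixture of centred Laplace densities, which is log-convex on $(0,\infty)$, convolved with finitely many further Laplace densities. So let $k_0$ be a normal scale mixture with property (P) on $(0,\infty)$, and let $k$ be its convolution with $\e^{-|x|/r}/(2r)$. Then $k\in C^1(\R)$, $k'(0)=0$, and $k-r^2k''=k_0$ on $(0,\infty)$.

Suppose that (P) fails for $k$. By Lemma \ref{cross}(ii) and (\ref{scale}), $D=k-\e^{-q}$ alternates at points $0<x_1<\cdots<x_4$, where $q''=c>0$ and $q'(0)>0$. In particular, $D'(0)>0$. Choose successively a point $y_1$ maximising $D$ on $[0,x_2]$, a point $y_2$ minimising it on $[y_1,x_3]$, a point $y_3$ maximising it on $[y_2,x_4]$, and a point $y_4$ minimising it on $[y_3,\infty)$. All four are interior points, and so
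\[D-r^2D''=k_0-r^2(A^2-q'^2)\e^{-q},\quad\text{where } A=\sqrt{c+r^{-2}},\]
alternates at $y_1,\ldots,y_4$. The sign at $y_4$ gives $0<q'<A$ on $(0,y_4]$. There the subtracted function is $\e^{-Q}$, where
\[Q''=c+\frac{c^2}{(A-q')^2}+\frac{c^2}{(A+q')^2}\]
is positive and increasing. This contradicts Lemma \ref{cross}(i).
\end{proof}

\subsection{The mode and median of a sum}

\begin{theorem}\label{sums}
Let $X,X_1,\ldots,X_n$ be independent. Suppose that each of them either belongs to $\mathcal C$ or has the form (\ref{mix}) with $W\in\mathcal C$ and $\beta>0$.

\noindent(i) The density $f$ of $X$ has a unique mode $M$, and the midpoint of the interval $\{f>y\}$ is a non-increasing function of $y\in(0,\sup f)$. Moreover, $M\le\Med(X)\le\E[X]\le\infty$.

\noindent(ii) Let $M_i$ be the mode of $X_i$. Then $X_1+\cdots+X_n$ has a density that is non-decreasing on $(-\infty,M_1+\cdots+M_n)$. In particular, if the $X_i$ are GGCs, then the mode of their sum is at least $M_1+\cdots+M_n$.

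\noindent(iii) We have $\Med(X_1+\cdots+X_n)\ge\Med(X_1)+\cdots+\Med(X_n)$.
\end{theorem}

\begin{proof}
Write $f=\e^{-V}$, and put $a=0$ in the case (\ref{mix}). In that case $V(x)=K(x)-\beta x+\text{constant}$, so $V'<0$ on $(-\infty,0)$ by (\ref{scale}). In both cases, Corollary \ref{cor} shows that the mode is unique and that $\{V<v\}$ is an interval $(x_-(v),x_+(v))$ whose ends depend continuously on $v$. If $X\in\mathcal C$, then $x_-+x_+$ clearly increases while $x_-=a$. When $x_-\ne a$ we have $x_\pm'=1/V'(x_\pm)$, so it suffices to prove that
\begin{equation}\label{slopes}
V'(x_-)+V'(x_+)\le0.
\end{equation}
While $x_->a$, property (P) gives
\[\frac{\mathrm{d}}{\mathrm{d}v}\big[V'(x_-)^2-V'(x_+)^2\big]=2\big[V''(x_-)-V''(x_+)\big]\ge0.\]
The bracket on the left vanishes at $v=V(M)$, and (\ref{slopes}) follows. It remains to consider (\ref{mix}) with $x_-<0$. Let $\kappa(x)=K'(x)/x$. The equation $V(x_-)=V(x_+)$ reads
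\[\beta(x_+-x_-)=\int_{|x_-|}^{x_+}x\kappa(x)\dd x.\]
Thus $x_+>|x_-|$, and by (\ref{scale}) we have $2\beta=\bar\kappa(x_-+x_+)$ for some $\bar\kappa\in[\kappa(x_+),\kappa(x_-)]$. The left-hand side of (\ref{slopes}) is then $x_-(\kappa(x_-)-\bar\kappa)+x_+(\kappa(x_+)-\bar\kappa)\le0$. This proves the monotonicity of the midpoints. As the intervals shrink to $M$ when $y\uparrow\sup f$, all the midpoints are at least $M$.

The remaining steps follow classical lines; compare \cite{runnenburg,vanzwet,dj}. Slicing the region under $f$ horizontally represents $X$ as a mixture of uniform distributions with centres at least $M$. This gives $M\le\Med(X)$. It also gives (ii), because a convolution of uniform distributions is symmetric and unimodal about the sum of their centres.

Now let $m=\Med(X)$ and $g(x)=f(m+x)-f(m-x)$. Suppose that $g(x)>0>g(x')$ with $0<x<x'$. Then some level interval contains $m+x$ but not $m-x$, so its midpoint exceeds $m$. Another contains $m-x'$ but not $m+x'$, so its midpoint is less than $m$. The second interval reaches further to the left, so it belongs to a lower level, which contradicts the monotonicity of the midpoints. Hence $g$ is first non-positive and then non-negative. Since $\int_0^\infty g=0$, we obtain $\PP(X>m+x)\ge\PP(X<m-x)$ for all $x\ge0$. That is, $X-m$ is stochastically larger than $m-X$, and so $m\le\E[X]$. Stochastic order is preserved by independent sums, so $\sum_i(X_i-\Med(X_i))$ is stochastically larger than its negative. Its distribution is continuous and supported on an interval, and (iii) follows.
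\end{proof}

\section{Pearson's rule for generalized gamma convolutions}\label{sec3}

\begin{theorem}\label{main}
Let $X$ be a GGC with finite mean $\mu$ and mode $M$. Then
\begin{equation}\label{mainineq}
0\le\mu-\Med(X)\le\mu-M\le\frac{\mu-\Med(X)}{1-\log2}.
\end{equation}
The last inequality is an equality for the exponential distribution. The ratio $(\mu-M)/(\mu-\Med(X))$ tends to $1$ for $X\sim\Gamma(r,1)$ as $r\downarrow0$, so the constant in the middle inequality is also best possible.
\end{theorem}

Let $\mathcal G$ be the class of sums $X=\sum_{i=1}^ns_iG_i$, where $s_i>0$ and the $G_i$ are independent $\Gamma(\eta,1)$ random variables, for some $n\ge1$ and $\eta>0$. We call $n\eta$ the total shape. Let $F$ and $f$ be the distribution function and density of $X$, and put
\[L=\log2,\qquad\Delta=\mu-M\ge0.\]
We shall prove, in turn, that the two scale-invariant functionals
\[\Phi_1(X)=F(M)+\tfrac23\Delta\sup f,\qquad\Phi_2(X)=F(M+L\Delta)\]
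are at least $1/2$ on $\mathcal G$. The bound for $\Phi_2$ is the inequality that we want, and the bound for $\Phi_1$ is used in its proof.

\subsection{Reduction to the gamma distribution}

We can write $X\in\mathcal G$ as a $\Gamma(n\eta,1)$ variable times an independent Dirichlet average of the $s_i$. This shows that $F(x)$ is jointly smooth in $x>0$ and the weights. If the total shape exceeds $1$, it also shows that $f(0+)=0$. In that case $M>0$ and $f''(M)<0$, by Corollary \ref{cor}, and $M$ is a smooth function of the weights.

For $s\ge0$, let $f_s$ be the density of $X+sE_0$, with $E_0$ independent of $X$. Primes on densities denote derivatives in $x$, so that
\begin{equation}\label{resolvent}
f_s+sf_s'=f.
\end{equation}
When the total shape exceeds $1$, define
\begin{align*}
H_1(s)&=2f(M)-2f_s(M)-\tfrac23\Delta f_s'(M),\\
H_2(s)&=3Lf(M+L\Delta)-2f_s(M+L\Delta)+L\Delta f_s'(M+L\Delta).
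\end{align*}

\begin{lemma}\label{reduce}
Fix $j\in\{1,2\}$ and assume the following.

\noindent(a) $\Phi_j\ge1/2$ for the $\Gamma(r,1)$ distribution, for every $r\ge1$.

\noindent(b) Whenever $X\in\mathcal G$ has total shape greater than $1$ and $\Phi_j(X)<1/2$, there is $s_*\in[0,\infty]$ such that $H_j<0$ on $(0,s_*)$ and $H_j>0$ on $(s_*,\infty)$.

\noindent Then $\Phi_j\ge1/2$ on $\mathcal G$.
\end{lemma}

\begin{proof}
\emph{Step 1: total shape at most $1$.} In this case $X$ is equal in law to $RE_0$ with $R>0$ (Appendix \ref{app}), and $M=0$. Since $\mu\sup f=\E[R]\E[1/R]\ge1$, we have $\Phi_1\ge2/3$. Also, $-\log(1-F)$ is concave, so its inverse $T$ is convex, with $T(0)=0$. Hence
\[\mu=\E[T(E_0)]\ge T(1)\ge T(L)/L=\Med(X)/L,\]
and so $\Phi_2\ge1/2$.

\emph{Step 2: a minimiser.} Suppose that $\Phi_j(X^0)<1/2$ for some $X^0\in\mathcal G$, with parameters $n$ and $\eta$. By Appendix \ref{app}, $\Phi_j$ is lower semicontinuous on the simplex $\{s_i\ge0,\ \sum_is_i=1\}$. Let $X$ be a minimiser, and discard its zero weights. Its total shape exceeds $1$ by Step 1. By scale invariance, it minimises $\Phi_j$ over all positive values of the remaining weights.

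Comparing Laplace transforms gives $\partial F(x)/\partial s_i=-\eta f_{s_i}(x)$; compare \cite[Lemma 2]{yuucc}. Differentiating $f'(M)=0$ then gives $\partial M/\partial s_i=\eta f_{s_i}''(M)/f''(M)$. As $\partial\mu/\partial s_i=\eta$, we find that
\begin{equation}\label{gradient}
\frac{\partial\Phi_j}{\partial s_i}=-\eta J(s_i),\qquad J(s)=f_s(M+d)+Bf_s'(M)+Cf_s''(M)-A,
\end{equation}
where
\[\begin{array}{lllll}
j=1:&d=0,&A=\tfrac23f(M),&B=\tfrac23\Delta,&C=\dfrac{f(M)}{3|f''(M)|},\\[12pt]
j=2:&d=L\Delta,&A=Lf(M+d),&B=0,&C=\dfrac{(1-L)f(M+d)}{|f''(M)|}.
\end{array}\]
In both cases $J(0)=0$ and
\begin{equation}\label{Hform}
H_j(s)=3A-2f_s(M+d)+df_s'(M+d)-Bf_s'(M).
\end{equation}
At the minimiser, $J(s_i)=0$ for every $i$.

\emph{Step 3: a differential equation for $J$.} Let $f_{s,t}$ be the density of $X+sE_0+tE_1$, with independent summands. Laplace transforms show that
\[xf_s(x)=sf_{s,s}(x)+\sum_i\eta s_if_{s,s_i}(x),\qquad f_{s,t}'=-\frac{f_s-f_t}{s-t},\]
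where difference quotients are read as derivatives when $s=t$. For a function $g$ of $s$, put
\[\mathcal Dg(s)=s\frac{\mathrm{d}g}{\mathrm{d}s}(s)+\sum_i\eta s_i\frac{g(s)-g(s_i)}{s-s_i}.\]
Differentiating the first identity $k+1$ times in $x$ and using the second, we get
\[-\mathcal Df_s^{(k)}(x)=xf_s^{(k+1)}(x)+(k+1)f_s^{(k)}(x),\quad x>0.\]
The operator $\mathcal D$ annihilates constants. Therefore
\begin{align*}
-\mathcal DJ(s)={}&M\big[f_s'(M+d)+Bf_s''(M)+Cf_s'''(M)\big]\\
&+df_s'(M+d)+f_s(M+d)+2Bf_s'(M)+3Cf_s''(M).
\end{align*}
By (\ref{resolvent}), the bracket equals $(J(0)-J(s))/s=-J(s)/s$. By (\ref{gradient}) and (\ref{Hform}), the second line equals $3J(s)+H_j(s)$. Since $J(s_i)=0$, we arrive at
\begin{equation}\label{ode}
sJ'(s)+\bigg(3-\frac Ms+\sum_i\frac{\eta s_i}{s-s_i}\bigg)J(s)=-H_j(s).
\end{equation}

\emph{Step 4: the form of the minimiser.} Let $\omega(s)=s^3\e^{M/s}\prod_i|1-s_i/s|^\eta$. Away from the $s_i$, equation (\ref{ode}) reads $(\omega J)'=-\omega H_j/s$. If $u<v$ are consecutive distinct values of the weights, then $\omega J$ vanishes at both, so that $\int_u^v\omega(s)H_j(s)s^{-1}\dd s=0$. By (b), $u<s_*<v$. Hence the weights take at most two values.

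Suppose that they take two values $u<v$, and that $u$ occurs $k\ge2$ times. Letting $s\to u$ in (\ref{ode}) gives $u(1+k\eta)J'(u)=-H_j(u)>0$. Replace two copies of $u$ by $u+\varepsilon$ and $u-\varepsilon$, and let $J_\varepsilon$ be the corresponding function in (\ref{gradient}). It is jointly smooth in $(\varepsilon,s)$, so for small $\varepsilon>0$,
\[\frac{\mathrm{d}\Phi_j}{\mathrm{d}\varepsilon}=-\eta\big[J_\varepsilon(u+\varepsilon)-J_\varepsilon(u-\varepsilon)\big]=-2\eta J'(u)\varepsilon+o(\varepsilon)<0.\]
This contradicts minimality. Thus all the weights are equal, except possibly for a single smaller one.

\emph{Step 5: removing the exceptional weight.} For each $N\ge1$, we may regard $X^0$ as a weighted sum of $nN$ gamma variables of shape $\eta/N$. Steps 2--4 then give a random variable $Y_N=Z_N+\theta_NZ_N'$ with $\Phi_j(Y_N)\le\Phi_j(X^0)$. Here $0\le\theta_N<1$, the variables $Z_N\sim\Gamma(r_N,1)$ and $Z_N'\sim\Gamma(\eta/N,1)$ are independent, and $1-\eta/N<r_N\le n\eta$. Along a subsequence, $Y_N$ converges in distribution, with convergence of means, to $\Gamma(r,1)$ for some $r\ge1$. By lower semicontinuity, this limit has $\Phi_j\le\Phi_j(X^0)<1/2$, which contradicts (a).
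\end{proof}

\subsection{An inequality of Ramanujan type}

For the gamma distribution with integer shape, the next result is Ramanujan's inequality $\theta_n\ge1/3$, where $\theta_n$ is defined by $\e^n/2=\sum_{k<n}n^k/k!+\theta_nn^n/n!$; see \cite{watson,choi}.

\begin{proposition}\label{raman}
For every $X\in\mathcal G$,
\[\PP(X\le M)\ge\tfrac12-\tfrac23(\mu-M)\sup f.\]
\end{proposition}

\begin{proof}
We apply Lemma \ref{reduce} with $j=1$. By (\ref{resolvent}), $H_1(s)=(2s-\frac23\Delta)f_s'(M)$ and $f_s'(M)=(f(M)-f_s(M))/s>0$. This gives (b).

Condition (a) is classical \cite{watson}, but we include a proof. For $r=1$ we have $\Phi_1=2/3$. Let $r>1$, so that $M=r-1$ and $\Delta=1$. Let $u_-(v)<1<u_+(v)$ be the solutions of $u-1-\log u=v$. Then
\[1-2F(M)=Mf(M)\int_0^\infty\e^{-Mv}\big(u_+'(v)+u_-'(v)\big)\dd v,\]
so it suffices to show that $u_+'+u_-'\le4/3$. Put $u_+-u_-=2t$. Then $u_\pm=1+c\pm t$, where $c=t\coth t-1=tI_{3/2}(t)/I_{1/2}(t)$ and $I_\nu$ is the modified Bessel function of the first kind. As $u_\pm'=u_\pm/(u_\pm-1)$, we have $u_+'+u_-'=2-2c/(t^2-c^2)$, and we need $c^2+3c\ge t^2$. The inequality
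\[\frac{I_\nu(t)}{I_{\nu-1}(t)}>\frac{t}{\nu-1/2+\sqrt{(\nu+1/2)^2+t^2}},\quad t>0,\ \nu\ge1,\]
of \cite{amos,segura} gives
\[c>\frac{t^2}{1+\sqrt{4+t^2}}\ge\frac{t^2}{3/2+\sqrt{9/4+t^2}}=\sqrt{9/4+t^2}-3/2,\]
as required.
\end{proof}

\subsection{Proof of the main inequality}

We first show that the density of a counterexample could not be too flat at $M+L\Delta$.

\begin{lemma}\label{steep}
Let $X\in\mathcal G$ have total shape greater than $1$ and density $f=\e^{-V}$, and suppose that $\Phi_2(X)<1/2$. Then $d=L\Delta$ is positive and $d\,V'(M+d)>0.08$.
\end{lemma}

\begin{proof}
If $\Delta=0$, then $M=\Med(X)$ by Theorem \ref{sums}, and $\Phi_2=1/2$. So $d>0$. Let $Y=(X-M)/d$, and in the rest of this proof let $f=\e^{-V}$ denote the density of $Y$. Then $Y$ has mode $0$ and mean $1/L<1.443$, and $\PP(Y>1)>1/2$. Suppose, for a contradiction, that $V'(1)\le0.08$.

Let $k=V''(0)>0$. By property (P), $V'(u)\le ku$ for $u\ge0$, and $f(-u)\e^{ku^2/2}$ is non-increasing in $u\ge0$. A likelihood ratio comparison with the half-normal distribution gives $\E[-Y\mid Y<0]\le\sqrt{2/(\pi k)}$. Since $\PP(Y<0)<1/2$,
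\begin{equation}\label{meanbound}
\tfrac12\E[Y\mid Y>1]\le\E[Y]+\frac1{\sqrt{2\pi k}}<1.443+\frac{0.399}{\sqrt k}.
\end{equation}
By Corollary \ref{cor}(iii), $V'(u)\le0.08u$ for $u\ge1$. A second likelihood ratio comparison, with $Z\sim N(0,12.5)$, gives
\[\E[Y\mid Y>1]\ge\E[Z\mid Z>1]=3.486\ldots.\]
With (\ref{meanbound}), this yields $k<2$.

If $V''(1)>0$, then $V'$ is increasing on $[0,1]$, so $V'\le0.08$ there. If $V''(1)\le0$, then $V'\le0.08$ on $[1,\infty)$, and comparison with an exponential distribution gives $\E[Y\mid Y>1]\ge13.5$. Then (\ref{meanbound}) yields $k<0.01$, and again $V'\le0.08$ on $[0,1]$. In both cases $V'(u)\le\min(2u,0.08)$ on $[0,1]$. Therefore
\[\int_0^1\big(V(u)-V(0)\big)\dd u\le\int_0^1(1-u)\min(2u,0.08)\dd u\le0.04-0.96\times0.0016<0.0385.\]
By Jensen's inequality, $\PP(0<Y<1)\ge\e^{-0.0385}f(0)>0.9622f(0)$. On the other hand, Proposition \ref{raman} gives
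\[\PP(0<Y<1)<\tfrac12-\PP(Y\le0)\le\frac{2}{3L}f(0)<0.9618f(0),\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first two inequalities in (\ref{mainineq}) are contained in Theorem \ref{sums}. For the third, we apply Lemma \ref{reduce} with $j=2$. Condition (a) is (\ref{gamma}).

To check (b), let $X$ be as in Lemma \ref{steep} and put $x=M+d$. Let $w=2f-df'=(2+dV')f$ on $(0,\infty)$, and let $w=0$ elsewhere. Since $f(0+)=0$, the density $f$ is absolutely continuous on $\R$, and so
\[sH_2(s)=\int_0^\infty\big[3Lf(x)-w(x-y)\big]\e^{-y/s}\dd y.\]
On $(0,\infty)$ we have
\[w'/f=dV''-V'(2+dV').\]
We now use Corollary \ref{cor}. As $V'$ is increasing on $(0,M]$ and positive beyond $M$, the set $\{w>0\}$ is a half-line. On the part of it up to $M$, we have $w'>0$. The function $w'/f$ is decreasing on $(M,x_0)$ and negative from $x_0$ onwards. Thus $w$ first increases and then decreases on $\{w>0\}$, and the set $\{w>3Lf(x)\}$ is an interval. This interval contains $x$, by Lemma \ref{steep}, because $3L-2=0.0794\ldots<0.08$.

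Hence there is $y_0>0$ such that $3Lf(x)-w(x-y)$ is negative for $0\le y<y_0$ and non-negative for $y>y_0$. It follows that $s\e^{y_0/s}H_2(s)$ is strictly increasing in $s$, which gives (b).

We conclude that $\Med(X)\le M+L(\mu-M)$ for all $X\in\mathcal G$, and this is the third inequality in (\ref{mainineq}). Every GGC with finite mean is a weak limit of members of $\mathcal G$ with convergence of the means, medians and modes (Appendix \ref{app}), so the inequality holds in general.

Finally, the standard exponential distribution has $M=0$, $\Med(X)=\log2$ and $\mu=1$. For $X\sim\Gamma(r,1)$ with $r\downarrow0$, we have $M=0$, $\mu=r$ and $\Med(X)=o(r)$.
\end{proof}

\subsection{Further results and comments}

The McKay Type I distribution with parameters $m>-1/2$, $b>0$ and $c>1$ has density proportional to $x^m\e^{-cx/b}I_m(x/b)$, $x>0$. It is the law of a sum of two independent gamma variables, and its mean is $(2m+1)\phi$, where $\phi=bc/(c^2-1)$.

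\begin{corollary}\label{mckay}
If $X$ has the McKay Type I distribution with $m>0$, then
\[\Med(X)<(2m+\log2)\phi-(1-\log2)\Big[m+\tfrac12-\sqrt{(m+\tfrac12)^2-2m/c^2}\Big]\phi.\]
\end{corollary}

\begin{proof}
Insert into (\ref{pearsonineq}) the bound $M<\phi\big[m-\frac12+\sqrt{(m+\frac12)^2-2m/c^2}\big]$ of \cite[Section 2.3]{gm}.
\end{proof}

The term in square brackets in Corollary \ref{mckay} is positive. The corollary therefore improves, for every $c$, the bound $\Med(X)\le(2m+\log2)\phi$, which was conjectured in \cite{gm} and proved in \cite{go} for $m\ge1/2$.

\begin{remark}
(i) Theorem \ref{main} does not extend to the class $\mathcal C$, so it is not a consequence of property (P) alone. The density $\frac12(1+x)\e^{-x}$, $x>0$, is that of $RE_0+E_1$ with $R$ uniform on $\{0,1\}$. Its mode is $0$, its mean is $3/2$, and its median is $1.146\ldots>\frac32\log2$.

\noindent(ii) Neither inequality in (\ref{pearsonineq}) extends to all positive self-decomposable distributions. The generalized Dickman distribution, with L\'evy density $\theta/x$ on $(0,1)$, has mean $\theta$, and its density on $(0,1]$ is $\e^{-\gamma\theta}x^{\theta-1}/\Gamma(\theta)$, where $\gamma$ is Euler's constant. As $\theta\to1$, its median tends to $\e^\gamma/2=0.890\ldots$. However, its mode is $0$ for $\theta<1$ and at least $1$ for $\theta>1$.

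\noindent(iii) Theorem \ref{main} concerns distributions on a half-line. For the GH and VG distributions we have proved Theorems \ref{nvm} and \ref{sums}, but not the upper bound in (\ref{pearsonineq}).
\end{remark}

\appendix

\section{Generalized gamma convolutions}\label{app}

\emph{Factorisation.} Steutel's theorem (see \cite[Section 51]{sato}) states that if $\xi:(0,\infty)\to[0,1]$ is measurable and $\int_0^1\xi(t)t^{-1}\dd t<\infty$, then
\[\exp\bigg(-\int_0^\infty\Big(\frac1t-\frac1{t+u}\Big)\xi(t)\dd t\bigg)\]
is the Laplace transform of $RE_0$, for some $R\ge0$ independent of $E_0$. With $\varphi(t)=U((0,t])$, the integral in (\ref{ggc}) equals $\int_0^\infty(\frac1t-\frac1{t+u})\varphi(t)\dd t$. Split $\varphi$ into its fractional and integer parts. The first contributes $RE_0$. The second contributes $\sum_jE_j/t_j$, where $t_j=\inf\{t:\varphi(t)\ge j\}\in(0,\infty]$, and $\sum_j1/t_j<\infty$ because the integral is finite. A non-degenerate GGC is absolutely continuous \cite{bondesson}, so it belongs to $\mathcal C$. If $a=0$ and $U$ has total mass at most $1$, then Steutel's theorem applies directly with $\xi=\varphi$.

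\emph{Approximation.} The mean of (\ref{ggc}) is $a+\int t^{-1}U(\mathrm{d}t)$. Suppose that it is finite. Restrict $U$ to a large compact subinterval of $(0,\infty)$, approximate it there by finitely many atoms of rational mass, and replace $a$ by $a/n$ times a $\Gamma(n,1)$ variable. After passing to a common denominator, we obtain members of $\mathcal G$ that converge weakly to $X$, with convergence of the means.

\emph{Continuity.} Suppose that GGCs $X_n$ converge weakly to a GGC $X$. The limiting distribution function is continuous and strictly increasing on its support, so the distribution functions converge uniformly and the medians converge. Convexity and concavity of distribution functions pass to the limit, so the modes are bounded and each of their limit points is a mode of $X$. That mode is unique by Corollary \ref{cor}, so the modes converge. Lastly, $\sup f$ is the supremum of $\PP(X\in I)/|I|$ over bounded open intervals $I$, so it is lower semicontinuous. Hence $\Phi_1$ and $\Phi_2$ are lower semicontinuous along sequences whose means also converge to that of $X$.

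\end{document}
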